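# Generic Ergodicity of Constant Step-Size $Q$-learning with Epsilon-Greedy Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that $Q$-learning with a fixed step-size and epsilon-greedy exploration typically has a unique steady state, although its action rule is discontinuous. We consider finite models with deterministic rewards that are irreducible and aperiodic under random actions. Fix any step-size and exploration probability in $(0,1)$, and suppose that the actions in each state have distinct rewards. Then, for every discount factor outside a set of Hausdorff dimension zero, the algorithm has a unique stationary distribution and approaches it exponentially fast. Moreover, runs that start from different tables and share their random numbers eventually take identical actions forever. The same holds with state aggregation, and for independent learners in a stochastic game, for almost every discount factor and value of a scalar reward perturbation. For one learner without aggregation, it also holds for every discount factor and all small step-sizes, provided that the optimal policy is unique and every action leads to a random next-state value. An example shows that exceptions occur. The constants in the rates are not explicit.

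## 1. Introduction

$Q$-learning [21] estimates the value of each state-action pair of a controlled Markov chain from observed transitions. In its most familiar implementation the step-size $\varepsilon$ is constant. The learner takes a uniformly random action with a fixed probability $\delta$, and otherwise takes the action that currently looks best. We call this rule $\delta$-greedy, since $\varepsilon$ is reserved for the step-size. With a constant step-size the estimates generally keep fluctuating, so performance is described by a steady-state error or a long-run average reward. This presupposes that a steady state exists and does not depend on the initial estimates.

Beck and Srikant [4], building on Tsitsiklis [20], studied the expected error under a persistence of excitation condition that allows actions to depend on the past. Sharp error bounds are now available for a fixed behavior policy [12, 15], and there are bounds for policies that depend on the estimates through a softmax [13, 17]. Such bounds do not imply convergence in distribution. That has been proved for synchronous updates [1] and for a fixed behavior policy [22]; see [23] for the small step-size limit. We know of no corresponding result for the $\delta$-greedy rule.

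The question matters more when states are aggregated, as [4] suggests for large problems, or when several learners interact. With function approximation, the mean dynamics of $\delta$-greedy learning can have several attractors and can slide along the surfaces where actions tie [10]. Interacting $Q$-learners are the standard model of algorithmic collusion [2, 6], and their long-run behavior has been analyzed by restricting the estimates to a finite grid [8].

The usual Markov chain tools do not apply. Only countably many tables can be reached from a given start, so there is no smoothing. The transition kernel is discontinuous, so compactness does not supply a stationary distribution. The theory of random contractions with place-dependent probabilities requires a modulus of continuity [3], and uniqueness can fail even for continuous, strictly positive probabilities [19].

In this paper we prove existence, uniqueness and exponential attraction of the steady state in three cases. In each, the model is finite, has deterministic rewards, and is irreducible and aperiodic under random actions.

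1. One learner without aggregation, with distinct rewards in each state, for every $\varepsilon,\delta\in(0,1)$ and all discount factors outside a set of dimension zero (Theorem 3.5(i)).
2. Any number of learners, with any aggregation and any rewards, for every $\varepsilon,\delta\in(0,1)$ and almost every pair consisting of a discount factor and a scalar reward perturbation (Theorem 3.5(ii)).
3. One learner without aggregation, with a unique optimal policy and a random next-state value at every state-action pair, for every discount factor and all sufficiently small $\varepsilon$ (Theorem 4.3).

Section 2 reduces the problem to showing that exponentially close ties between actions are unlikely. Section 3 proves this by treating the discount factor as a complex variable. Persistent ties would force an identity between rational functions, and this identity fails at discount factor zero. Section 4 treats small step-sizes.

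The strategy of counting itineraries and then excluding parameters comes from the study of deterministic piecewise contractions [9, 11, 14]. The use of bounded power series follows work on Bernoulli convolutions [18]. The stationary process is built by regeneration and coupling from the past [7, 16].

## 2. $Q$-learning with $\delta$-Greedy Exploration

The environment has a finite state space $\mathcal S$. It is controlled by $M\ge1$ learners, each with a finite action set $\mathcal A$, $|\mathcal A|\ge2$. At time $k$ the state is $x_k$. Learner $m$ observes $o_m(x_k)$, where $o_m$ is an arbitrary map on $\mathcal S$, and chooses an action $u_k^m$. If $x_k=i$ and the joint action is $u_k=u$, then the next state is $j$ with probability $p_{ij}(u)$, and learner $m$ receives the reward $r_m(i,u)$. Let $r_{\max}=\max|r_m(i,u)|$.

A *table* $Q\in\mathbb R^d$ has one entry $Q(m,o,a)$ for each learner $m$, observation $o\in o_m(\mathcal S)$ and action $a$. The entries with the same $(m,o)$ form a *row*. We write $\|\cdot\|$ for the maximum norm. At time $k$, learner $m$ updates the entry with $(o,a)=(o_m(x_k),u_k^m)$:

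$$
\hat Q_{k+1}(m,o,a)=(1-\varepsilon)\hat Q_k(m,o,a)+\varepsilon\Big[r_m(x_k,u_k)+\alpha\max_b\hat Q_k\big(m,o_m(x_{k+1}),b\big)\Big]. \tag{1}
$$

The other entries are unchanged. Throughout, $\varepsilon$, $\delta$ and the discount factor $\alpha$ lie in $(0,1)$. The *tabular case* is $M=1$ with $o_1$ the identity. State aggregation is the case in which $o_1$ is many-to-one.

**Assumption 1.** Under uniformly random joint actions, the chain on $\mathcal S$ is irreducible and aperiodic.

We generate all randomness from i.i.d. *seeds* $\omega_k$. A seed consists of the following independent items:

- for each learner, a coin with probability $\delta$ of heads, and a fixed or random ordering of $\mathcal A$;
- for each state, a uniformly random joint action;
- for each pair $(i,u)$, a next state with law $p_{i\cdot}(u)$.

On heads, a learner plays its component of the random action attached to $x_k$. On tails, it plays the first maximizer of its current row in the given ordering. A *run* is the sequence $(x_k,u_k,\hat Q_k)$ produced by the seeds from an initial pair $(x_0,\hat Q_0)$.

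We call a sequence *exponentially small* if it is at most $Ce^{-ck}$ for some $C,c>0$ that do not depend on $k$.

**Definition 1.** The algorithm has an *attracting steady state* if the following hold.

(a) For every $B$ there is a random time $\tau$, with $P(\tau>k)$ exponentially small, from which all runs with $\|\hat Q_0\|\le B$ visit the same states and take the same actions.

(b) The Markov chain $(x_k,\hat Q_k)$ has exactly one stationary distribution. There is a stationary run $(\bar x_k,\bar u_k,\bar Q_k)$ such that $E\|\hat Q_k-\bar Q_k\|$ is exponentially small for every initial pair.

(c) For every initial pair and every continuous $\phi$, almost surely,
$$
\frac1n\sum_{k<n}\phi(x_k,u_k,\hat Q_k)\to E\,\phi(\bar x_0,\bar u_0,\bar Q_0).
$$
If $\phi$ depends only on the state and action, the central limit theorem holds, with a variance (possibly zero) that does not depend on the initial pair.

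In particular, the long-run average reward of each learner is then a constant that does not depend on the initialization. In the tabular case, so is the limit of the expected error studied in [4].

### 2.1. Useful Bounds

**Fact 1.** There are a state $x^*$ and a finite sequence $W$ of seeds, of positive probability and with all coins heads, under which every run visits every pair $(i,u)$ and ends at $x^*$.

**Proof.** While all coins are heads, two runs move as independent copies of the chain in Assumption 1 until their states meet. After that their states stay together. They meet with positive probability, so we can merge all initial states, two at a time. We then append a path through all pairs $(i,u)$. $\square$

A *frame* is a time interval in which every entry is updated. Let $N_W(s,t)$ be the largest number of disjoint copies of $W$ among $\omega_s,\dots,\omega_{t-1}$. Each copy is a frame for every run. Cut time into blocks of length $|W|$ and apply Hoeffding's inequality. This gives $\nu,C,c>0$, independent of $\varepsilon$, $\alpha$ and the rewards, such that

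$$
P\big(N_W(s,s+k)<\nu k\big)\le Ce^{-ck}. \tag{2}
$$

**Fact 2.** Let $\rho=1-\varepsilon(1-\alpha)$. If $B\ge r_{\max}/(1-\alpha)$, then (1) preserves the ball $\|Q\|\le B$. If two runs follow the same state-action path over an interval containing $N$ disjoint frames, then the distance between their tables is multiplied by at most $\rho^N$.

**Proof.** The first claim is immediate from (1). An update replaces the difference in one entry by a number of size at most $\rho$ times the current distance. Thus the distance never grows, and it shrinks by the factor $\rho$ over each frame. $\square$

### 2.2. A Criterion for a Steady State

Fact 2 applies only while two runs choose the same actions, and arbitrarily close tables can prescribe different actions. Let $\operatorname{gap}(Q)$ be the minimum, over all rows, of the difference between the largest and second largest entries. The *reference run* is the run started from $(x^*,0)$, and its table is denoted by $\hat Q_k^\circ$. Consider the condition

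$$
P\big(\operatorname{gap}(\hat Q^\circ_k)\le e^{-\beta k}\big)\ \text{ is exponentially small, for every }\beta>0. \tag{G}
$$

**Theorem 2.1.** Under Assumption 1, condition (G) implies that the algorithm has an attracting steady state.

**Proof.** *Part (a).* We may take $B\ge r_{\max}/(1-\alpha)$. Let $N_k$ be the largest number of disjoint frames of the reference run before time $k$. Call time $k$ *unsafe* if
$$
\operatorname{gap}(\hat Q_k^\circ)\le 2B\rho^{N_k}.
$$
By (2) and (G), this event has exponentially small probability. Hence, for some $k_0$, with positive probability no time $k\ge k_0$ is unsafe. This remains true after conditioning on some state-action path of length $k_0$.

Let $W'$ be a sequence of $k_0$ seeds, of positive probability and with all coins heads, that produces this path from $x^*$. The reference run depends on its first $k_0$ seeds only through its path. Therefore, conditionally on starting with $W'$, it has positive probability of having no unsafe time $k\ge k_0$. The conditional probability that $k$ is unsafe is still exponentially small.

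Define an *attempt* starting at time $s$ as follows. If the next $|W|+k_0$ seeds are not $WW'$, the attempt fails at the end of these seeds. Otherwise, launch a reference run at time $s+|W|$. The attempt then fails at the first unsafe time $k\ge k_0$ on the clock of that run. The duration $\zeta$ of an attempt satisfies $P(\zeta=\infty)>0$, and $P(k\le\zeta<\infty)$ is exponentially small.

Start an attempt at time zero, and a new one after each failure. A failure is determined by the seeds already used, so successive attempts are independent. Since $E[e^{t\zeta};\zeta<\infty]<1$ for small $t>0$, the starting time $\sigma$ of the successful attempt has a finite exponential moment. Put $\tau=\sigma+|W|+k_0$.

At time $\sigma+|W|$, every run with $\|\hat Q_0\|\le B$ is in state $x^*$, with a table within $B$ of zero. It follows the new reference run during $W'$. By Fact 2 and induction, at each later reference time $k\ge k_0$ it is in the same state as that run, and its table lies in the closed ball

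$$
\{Q:\|Q-\hat Q_k^\circ\|\le B\rho^{N_k}\}. \tag{3}
$$

Indeed, since $k$ is not unsafe, each row has the same unique maximizer throughout this ball. The actions and next states therefore agree, and the induction continues.

*Part (b).* Extend the seeds to negative times, and let $X^{(n)}$ be the run started from $(x^*,0)$ at time $-n$. Apply part (a) from time $-n$ and use the Borel–Cantelli lemma. Almost surely, for all large $n$, the runs $X^{(n')}$ with $n'\ge n$ have the same states and actions from time $-n/2$ on. By Fact 2, their tables at each fixed time converge as $n'\to\infty$.

The limit $(\bar x_k,\bar u_k,\bar Q_k)$ satisfies (1) by continuity. Also, $\bar Q_k$ lies in the same closed ball (3) as the approximating tables, so $\bar u_k$ is the action that the rule prescribes at $(\bar x_k,\bar Q_k)$. The limit is therefore a run. The pair $(\bar x_k,\bar Q_k)$ is a fixed function of $(\omega_{k-1},\omega_{k-2},\dots)$, so its law is stationary. For any run with $\|\hat Q_0\|\le B$,

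$$
E\|\hat Q_k-\bar Q_k\|\le 2B\Big(P(\tau>k/2)+E\rho^{N_W(\lceil k/2\rceil,k)}\Big),
$$

which is exponentially small. Since $B$ is arbitrary, the chain converges weakly to this law from every initial pair. Hence there is no other stationary law.

*Part (c).* The stationary run is a shift-equivariant function of an i.i.d. sequence, and so it is ergodic. The ergodic theorem transfers to every other run by part (a) and Fact 2.

Given the seeds before time zero, the law of $(\bar x_j,\bar u_j)_{j\ge k}$ is within $P(\tau>k)$, in total variation, of the corresponding law for the reference run. The stationary state-action sequence is thus $\varphi$-mixing with exponentially small coefficients. A bounded stationary sequence with $\sum_k\varphi_k^{1/2}<\infty$ satisfies the central limit theorem [5, Section 20], and part (a) transfers this to every run. $\square$

### 2.3. An Example without an Attracting Steady State

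Take two states, two actions $a,b$, and $\alpha=1/2$. In state 1, action $a$ pays $1/3$ and stays, while $b$ pays $0$ and moves to state 2. In state 2, action $a$ pays $1$, action $b$ pays $0$, and both lead to state 1. The optimal $Q$-function is
$$
Q^*(1,a)=Q^*(1,b)=\tfrac23,\qquad Q^*(2,a)=\tfrac43,\qquad Q^*(2,b)=\tfrac13 .
$$

Start from $Q^*$ with one entry of state 1 lowered. The row maxima never change, and the lowered entry stays strictly below $2/3$. So the other action is greedy forever. The long-run fraction of time in state 2 is $s/(1+s)$, where $s=\delta/2$ or $s=1-\delta/2$ according to which entry was lowered.

Thus, for every $\varepsilon$ and $\delta$, the initial table is never forgotten, even though (2) gives persistent excitation. The same argument applies for every $\alpha$ to a single state with two actions of equal reward.

## 3. Arbitrary Step-Sizes

We now fix the transitions, observation maps, $\varepsilon$ and $\delta$, and vary $\alpha$. It is useful to let the rewards vary with it:
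$$
r_m=r_m^0+\alpha r_m^1 .
$$

**Assumption 2.** For each entry, let $I(m,o,a)$ be the convex hull of $\{r^0_m(i,u):o_m(i)=o,\ u^m=a\}$. There is $\Delta>0$ such that the intervals of any two entries in the same row are at distance at least $\Delta$.

Assumptions 1 and 2 are in force through Theorem 3.4. We remove Assumption 2 in Theorem 3.5(ii).

### 3.1. Useful Bounds

The *record* of a step lists its state, joint action and next state, together with a maximizer $b$ in (1) for each learner (the smallest one, in case of a tie). Let $J$ be the number of possible records. An *itinerary* $w$ is any sequence of records, and $w|s$ denotes its first $s$ records. Let $N(w)$ be its largest number of disjoint frames.

Replace each maximum in (1) by the entry named in the record. A finite itinerary then defines an affine map
$$
F_w(Q;\alpha)=A_w(\alpha)Q+g_w(\alpha).
$$
The entries of $A_w$ and $g_w$ are polynomials in $\alpha$. Their coefficients lie in the countable field $\mathbb F$ generated by $\varepsilon$ and the values of $r^0$ and $r^1$. If the reference run has itinerary $w$, then $\hat Q^\circ_k=g_{w|k}(\alpha)$.

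Let $\mathcal L$ be the finite set of functionals $\ell Q=Q(m,o,a)-Q(m,o,b)$ with $a\ne b$. Fix $0<\alpha_1<R<1$, and put
$$
\bar r=\max|r^0|+\max|r^1|,\qquad B=\frac{\bar r}{1-R},\qquad \bar\rho=1-\varepsilon(1-R).
$$

**Fact 3.** There is $N_0$ such that, for every finite itinerary $w$ and every $\ell\in\mathcal L$:

1. $\|A_w(\alpha)\|\le\bar\rho^{N(w)}$ and $\|g_w(\alpha)\|\le B$ for all complex $\alpha$ with $|\alpha|\le R$.
2. The function $\ell g_w$ is Lipschitz on $[0,\alpha_1]$ with constant $2B/(R-\alpha_1)$.
3. If $N(w)\ge N_0$, then $|\ell g_w(0)|\ge\Delta/2$.

**Proof.** The first item follows as in Fact 2, and the second is Cauchy's estimate. At $\alpha=0$, an entry of $g_w$ that has been updated $n$ times equals $1-(1-\varepsilon)^n$ times a point of its interval $I(m,o,a)$. Hence $|\ell g_w(0)|\ge\Delta-2\bar r(1-\varepsilon)^{N(w)}$. $\square$

Along one itinerary, few discount factors can produce a close tie.

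**Lemma 3.1.** There are $K\ge1$ and $C_1$ such that, whenever $N(w)\ge N_0$, $\ell\in\mathcal L$ and $t>0$, the set $\{\alpha\in[0,\alpha_1]:|\ell g_w(\alpha)|\le t\}$ is covered by $K$ intervals of length $C_1t^{1/K}$.

**Proof.** Let $f=\ell g_w$, and fix $R'\in(\alpha_1,R)$. By Jensen's formula and Fact 3, $f$ has at most $\log(4B/\Delta)/\log(R/R')$ zeros $z_i$ in $|z|<R'$, counted with multiplicity. Let $K$ be a positive integer above this bound.

Divide $f$ by the Blaschke factors $R'(z-z_i)/(R'^2-\bar z_iz)$. The quotient $h$ has no zeros in this disc, and it satisfies $|h|\le2B$ and $|h(0)|\ge\Delta/2$. Harnack's inequality for $\log(2B/|h|)$ gives $|h|\ge c_1>0$ on $|z|\le\alpha_1$, with $c_1$ independent of $w$ and $\ell$. Each Blaschke factor has modulus at least $|z-z_i|/2$, so
$$
|f(\alpha)|\ge c_1\prod_i\frac{|\alpha-z_i|}{2}.
$$
Thus $|f(\alpha)|\le t<c_1$ puts $\alpha$ within $2(t/c_1)^{1/K}$ of some $z_i$. Take $C_1=4c_1^{-1/K}$. For $t\ge c_1$, one interval covers $[0,\alpha_1]$. $\square$

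### 3.2. Counting Itineraries

The itinerary of a run itself depends on $\alpha$, and a union bound over all $J^k$ itineraries would be too large. We show that far fewer occur for typical seeds.

Fix $\alpha_0\in(0,\alpha_1)$ that is transcendental over $\mathbb F$. This excludes only countably many values. Given $Q\in\mathbb R^d$ and an itinerary $w$, say that there is a *tie at time $s$* if

$$
\ell F_{w|s}(Q;\alpha_0)=0 \tag{4}
$$

for some $\ell\in\mathcal L$. Collect all the equations (4) with $s\le t$ that $Q$ satisfies, and let $Z_t\subseteq\mathbb R^d$ be their common solution set. The sets $Z_t$ form a nonincreasing sequence of affine subspaces containing $Q$. The next lemma says that a sufficiently late tie must lower the dimension.

**Lemma 3.2.** For every $t$ there is an integer $f(t)>t$, independent of $Q$ and $w$, with the following property. If there is a tie at time $s$ and $N(w|s)\ge f(t)$, then $Z_s\ne Z_t$.

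**Proof.** Only finitely many sets $Z$ can occur as $Z_t$. Each is the nonempty solution set of a linear system over $\mathbb F(\alpha_0)$. It therefore contains a point $q_Z(\alpha_0)$, where $q_Z$ is a vector of rational functions over $\mathbb F$. Choose a circle centered at zero, of radius at most $R$, that avoids the poles of all these vectors. Let $\Gamma$ bound their norms on this circle.

Suppose that (4) holds and $Z_s=Z_t=Z$. Then the rational function
$$
\ell A_{w|s}(\alpha)\,q_Z(\alpha)+\ell g_{w|s}(\alpha)
$$
vanishes at $\alpha_0$. Since $\alpha_0$ is transcendental over $\mathbb F$, it vanishes identically. On the circle, this gives $|\ell g_{w|s}|\le2\Gamma\bar\rho^{N(w|s)}$. By the maximum principle, the polynomial $\ell g_{w|s}$ obeys the same bound at zero. This contradicts Fact 3 if $f(t)\ge N_0$ and $2\Gamma\bar\rho^{f(t)}<\Delta/2$. $\square$

**Lemma 3.3.** For every $\kappa\in(0,1)$ there are an open interval $U\subseteq(0,\alpha_1)$ containing $\alpha_0$, an integer $T$, and events $G_k$ with $P(G_k^c)$ exponentially small, such that the following holds. On $G_k$, the reference runs for all $\alpha\in U$ have at most $J^{3\kappa k+T}$ distinct itineraries of length $k$.

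**Proof.** *Choice of scales.* Using (2), choose integers $1=t_0<t_1<\dots<t_{d+1}=T$ successively, so that
$$
P\big(N_W(0,\lfloor\kappa t_{i+1}\rfloor)<f(t_i)\big)\le\frac{\kappa}{d+1},\qquad 0\le i\le d.
$$
Call a time $s$ *regular* if $N_W(s,s+\lfloor\kappa t_{i+1}\rfloor)\ge f(t_i)$ for all $i\le d$. This event has probability at least $1-\kappa$ and depends only on the seeds in $[s,s+T)$. Let $G_k$ be the event that $[0,k)$ contains at most $2\kappa k$ irregular times. Hoeffding's inequality, applied to each residue class modulo $T$, shows that $P(G_k^c)$ is exponentially small.

*Choice of $U$.* The affine functions $Q\mapsto\ell F_v(Q;\alpha_0)$, with $\ell\in\mathcal L$ and $|v|\le T$, form a finite family. If a subfamily has no common zero, then the maximum of its absolute values has a positive minimum on $\|Q\|\le B$. Hence there is $\eta>0$ such that any subfamily whose members are all at most $\eta$ in absolute value at one point of this ball has a common zero in $\mathbb R^d$. By Fact 3, we can choose $U$ so that

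$$
|\ell g_w(\alpha)-\ell g_w(\alpha_0)|<\eta\qquad\text{for all }\alpha\in U,\ \ell\in\mathcal L\text{ and }w. \tag{5}
$$

*Close times are rare.* Fix the seeds, and let $w$ be the itinerary of the reference run for some $\alpha\in U$. Call $s$ *close* if $|\ell g_{w|s}(\alpha_0)|\le\eta$ for some $\ell$. Suppose that $s$ is regular, and let $v$ be the part of $w$ in $[s,s+T)$. For $n\le T$,
$$
g_{w|(s+n)}(\alpha_0)=F_{v|n}\big(g_{w|s}(\alpha_0);\alpha_0\big),\qquad \|g_{w|s}(\alpha_0)\|\le B.
$$
By the choice of $\eta$, there is a single $Q$ that has a tie along $v$ at every $n\le T$ for which $s+n$ is close.

Consider the subspaces $Z_{t_0}\supseteq\dots\supseteq Z_{t_{d+1}}$ for this $Q$ and $v$. There are $d+2$ of them, so $Z_{t_i}=Z_{t_{i+1}}$ for some $i$. By regularity and Lemma 3.2, there is no tie at any $n$ with $\lfloor\kappa t_{i+1}\rfloor\le n\le t_{i+1}$. Thus every regular time begins a window, of length at most $T$, in which at most a fraction $\kappa$ of the times are close.

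Move through $[0,k)$, advancing by one step at an irregular time and by such a window at a regular time. On $G_k$, the number of close times is at most
$$
2\kappa k+\kappa(k+T)\le3\kappa k+T.
$$

*Counting.* For fixed seeds, the itineraries for $\alpha\in U$ form a tree. Suppose that $s$ is not close for $w$. By (5), all $\alpha\in U$ whose itineraries begin with $w|s$ order every row in the same strict way at time $s$. They therefore produce the same next record. So each path of length $k$ from the root has at most $3\kappa k+T$ branching nodes. Each node has at most $J$ children, and the bound follows. $\square$

### 3.3. Excluding Discount Factors

We now combine the two estimates.

**Theorem 3.4.** Under Assumptions 1 and 2, the set of $\alpha\in(0,1)$ for which (G) fails has Hausdorff dimension zero.

**Proof.** Fix $\beta>0$. Let $\mathcal E$ be the set of $\alpha\in(0,\alpha_1)$ for which the probability in (G) is not exponentially small. Take $\alpha_0,\kappa,U,G_k$ as in Lemma 3.3, and put
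$$
G_k'=G_k\cap\{N_W(0,k)\ge N_0\},\qquad X_k=\{\alpha\in U:\operatorname{gap}(\hat Q_k^\circ)\le e^{-\beta k}\}.
$$
Divide the line into cells of length $e^{-\beta k/K}$. By Lemmas 3.1 and 3.3, on $G_k'$ the random set $X_k$ meets at most $C_2J^{3\kappa k}$ cells, where $C_2$ does not depend on $k$.

Let $D_k$ be the deterministic set of $\alpha\in U$ with $P(G_k'\cap\{\alpha\in X_k\})\ge e^{-\kappa k}$. Each cell that meets $D_k$ contributes at least $e^{-\kappa k}$ to the expected number of cells met by $X_k$ on $G_k'$. Hence $D_k$ meets at most $C_2(eJ^3)^{\kappa k}$ cells.

The complement of $G_k'$ has exponentially small probability, so every point of $\mathcal E\cap U$ lies in infinitely many $D_k$. The series $\sum_k(eJ^3)^{\kappa k}e^{-s\beta k/K}$ converges for $s>\kappa K\log(eJ^3)/\beta$. Therefore
$$
\dim_H(\mathcal E\cap U)\le\frac{\kappa K\log(eJ^3)}{\beta}.
$$
Countably many such intervals $U$ cover all the transcendental $\alpha_0$, so the same bound holds for $\mathcal E$. Since $K$ and $J$ do not depend on $\kappa$, we get $\dim_H\mathcal E=0$. Finally, take a union over sequences $\beta\downarrow0$ and $\alpha_1\uparrow1$. $\square$

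This yields our main result.

**Theorem 3.5.** Fix a model satisfying Assumption 1, and fix $\varepsilon,\delta\in(0,1)$.

(i) In the tabular case, suppose that $r(i,a)\ne r(i,b)$ for every state $i$ and all $a\ne b$. Then the algorithm has an attracting steady state for all $\alpha\in(0,1)$ outside a set of Hausdorff dimension zero.

(ii) Let the number of learners, the observation maps and the rewards be arbitrary, and let $\psi:\mathcal A\to\mathbb R$ be injective. With the rewards $r_m(i,u)+\theta\psi(u^m)$, the algorithm has an attracting steady state for Lebesgue almost every $(\alpha,\theta)\in(0,1)\times\mathbb R$.

**Proof.** For (i), apply Theorems 3.4 and 2.1 with $r^0=r$ and $r^1=0$.

For (ii), put $\theta^*=2r_{\max}/\min_{a\ne b}|\psi(a)-\psi(b)|$. If $\theta_0>\theta^*$, then $r^0=r+\theta_0\psi$ satisfies Assumption 2. Take $r^1=-n\psi$ for a positive integer $n$. By Theorem 3.4, condition (G) holds for almost every $\alpha$ on the line $\theta=\theta_0-n\alpha$.

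The set of $(\alpha,\theta)$ where (G) fails is Borel, because each probability in (G) is a finite linear combination of indicators of semialgebraic sets. By Fubini's theorem, this set has measure zero in the region $\theta>\theta^*-n\alpha$. As $n$ grows, these regions exhaust $(0,1)\times\mathbb R$. Now apply Theorem 2.1. $\square$

The perturbation in (ii) can be arbitrarily small. It is the same for all learners, so it preserves the symmetry of a symmetric game. Section 2.3 shows that the exceptional set in (i) can be nonempty, and that the hypothesis on the rewards cannot simply be dropped.

## 4. Small Step-Sizes

Theorem 3.5 does not identify the exceptional discount factors. In the tabular case we can treat a given discount factor, and rewards that need not be distinct, if the step-size is small. Let $Q^*$ and $V^*$ be the optimal $Q$-function and value function, and put
$$
\xi(i,u,j)=r(i,u)+\alpha V^*(j)-Q^*(i,u).
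$$
In this section $B=r_{\max}/(1-\alpha)$. Then $|\xi|\le2B$ and $\sum_jp_{ij}(u)\xi(i,u,j)=0$.

**Assumption 3.** Every state has a unique optimal action. For every pair $(i,u)$, the function $V^*$ is not constant on the support of $p_{i\cdot}(u)$.

### 4.1. A Noise-Driven System

Let $L=\lceil\varepsilon^{-2}\rceil$. The decomposition of [4, 20] shows that the table rarely leaves a neighborhood of $Q^*$.

**Lemma 4.1.** Under Assumption 1, for every $R_0>0$ there are $C,c>0$ such that, for all small $\varepsilon$ and all initial pairs with $\|\hat Q_0\|\le B$,
$$
P\Big(\max_{L\le k\le2L}\|\hat Q_k-Q^*\|>R_0\Big)\le CLe^{-c/\varepsilon}.
$$

**Proof.** Let $z_0=0$, and update only the visited entry, by
$$
z_{k+1}(x_k,u_k)=(1-\varepsilon)z_k(x_k,u_k)+\varepsilon\xi(x_k,u_k,x_{k+1}).
$$
After its $n$th update, an entry is a weighted sum of i.i.d. centered variables, and the squared weights sum to at most $\varepsilon$. Put $t=(1-\alpha)R_0/2$. Hoeffding's inequality and a union bound over entries and $n\le2L$ give
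$$
P\Big(\max_{k\le2L}\|z_k\|>t\Big)\le4Ld\,e^{-t^2/(8B^2\varepsilon)}.
$$

Outside this event, let $D_k=\hat Q_k-Q^*-z_k$. The updated entry of $D_{k+1}$ has size at most $\rho\|D_k\|+\varepsilon\alpha t$. Hence $(\|D_k\|-\alpha t/(1-\alpha))_+$ never grows, and it shrinks by the factor $\rho$ over each frame. For $L\le k\le2L$,
$$
\|\hat Q_k-Q^*\|\le R_0/2+2B\rho^{N_W(0,L)}.
$$
Since $\rho^{\nu L}\le e^{-\nu(1-\alpha)/\varepsilon}$, the claim follows from (2). $\square$

### 4.2. Error Dynamics

Near $Q^*$, a step changes the visited entry by about $\varepsilon\xi$. We show that these changes spread in every direction. Call a state-action path *feasible* if all its transitions have positive probability. For $y\in\mathbb R^d$, the *$y$-sum* of a path is $\sum_ty(x_t,u_t)\xi(x_t,u_t,x_{t+1})$.

**Lemma 4.2.** Under Assumptions 1 and 3, there are $n_0$ and $c_0>0$ with the following property. For every state $i$ and every $y$ with $\|y\|_1=1$, there are two feasible paths of length $n_0$ from $i$ to $x^*$ whose $y$-sums differ by at least $c_0$.

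**Proof.** Suppose that, for some $y$, any two closed feasible paths at $x^*$ of equal length have equal $y$-sums. Comparing repetitions of two closed paths shows that every such sum is $\lambda$ times the length, for one constant $\lambda$.

For a feasible path from $x^*$ to $j$, subtract $\lambda$ times its length from its $y$-sum. Appending a return path shows that the result $h(j)$ depends only on $j$. Thus every feasible transition satisfies
$$
y(i,u)\xi(i,u,j)=\lambda+h(j)-h(i).
$$
Averaging over $j$ and over uniform $u$ gives $\bar Ph-h=-\lambda$, where $\bar P$ is the transition matrix in Assumption 1. Averaging under its stationary law gives $\lambda=0$, and irreducibility then makes $h$ constant. Assumption 3 now forces $y=0$.

Every $y$ with $\|y\|_1=1$ therefore separates some pair of closed paths of equal length. By compactness, finitely many pairs suffice, with a common lower bound $c_0$. Precede both members of a pair by the same path from $i$ to $x^*$. By aperiodicity, all the total lengths can be made equal. $\square$

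**Theorem 4.3.** In the tabular case, fix $\alpha,\delta\in(0,1)$, and let Assumptions 1 and 3 hold. There is $\varepsilon_0>0$ such that the algorithm has an attracting steady state for every $\varepsilon\in(0,\varepsilon_0]$.

**Proof.** See the appendix.

## 5. Conclusions

For finite, irreducible and aperiodic models, we have shown that constant step-size $Q$-learning with $\delta$-greedy exploration has a unique, exponentially attracting steady state for generic discount factors and rewards. This includes aggregated and multi-agent learning, with no assumption on the equilibria of the mean dynamics. For such parameters, any effect of the initial table on long-run play is transient when the exploration probability is held fixed.

Two questions remain open here. First, we give no bound on how the constants depend on $\varepsilon$, $\delta$ or the size of the model, and the transient may be very long. Second, Theorem 3.5 does not certify any particular discount factor, while Theorem 4.3 needs a small step-size and Assumption 3. We do not know whether uniqueness of the optimal policy alone suffices in the tabular case.

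## 6. Appendix: Proof of Theorem 4.3

We verify (G). Choose $R_0>0$ with
$$
2R_0<\operatorname{gap}(Q^*),\qquad 16n_0R_0\le c_0 .
$$
Call a block of $L$ steps *calm* if all its tables, including the first and last, are within $R_0$ of $Q^*$. In a calm block the greedy action is always the optimal one. Let $P^*$ be the law of the state-action path when the $\delta$-greedy rule is applied to $Q^*$. Let $p_0>0$ be the least $P^*$-probability of a feasible path of length $n_0$, given its first state. Neither $R_0$ nor $p_0$ depends on $\varepsilon$.

A *slab* of half-width $t$ is a set $\{Q:|y\cdot Q-b|\le t\}$ with $\|y\|_1=1$. For a finite measure $\mu$ on $\mathcal S\times\mathbb R^d$, define
$$
\mathcal N(\mu,t)=\sum_{i\in\mathcal S}\sup_\Sigma\mu(\{i\}\times\Sigma),
$$
where the supremum is over slabs of half-width $t$. Let $\mu'$ be the measure obtained from $\mu$ by running the algorithm for one block. Let $\mu''$ be the part of $\mu'$ that comes from calm blocks.

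*An arbitrary block.* Use the itineraries of Section 3.1, with $r^0=r$ and $r^1=0$. The linear part of one step differs from the identity by at most $2\varepsilon$ in operator norm. So, for $\varepsilon\le1/3$ and $|w|=L$, we have $\|yA_w\|_1\ge3^{-L}\|y\|_1$. The preimage under $F_w$ of a slab of half-width $t$ is thus a slab of half-width at most $3^Lt$. Summing over itineraries gives

$$
\mathcal N(\mu',t)\le J^L\,\mathcal N(\mu,3^Lt). \tag{6}
$$

*A calm block.* We claim that, for small $\varepsilon$ and $t\le c_0\varepsilon/8$,

$$
\mathcal N(\mu'',t)\le(1-p_0/2)\,\mathcal N(\mu,3^Lt). \tag{7}
$$

Fix one slab $\Sigma_j$ of half-width $t$ for each state $j$. Call a feasible path of length $L$, ending at $j$, *live* if some initial table makes the block calm along this path and gives a final table in $\Sigma_j$. In a calm block, the path determines the itinerary, and its probability is given by $P^*$. Consequently
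$$
\sum_j\mu''(\{j\}\times\Sigma_j)\le\max_iP^*(\text{live}\mid x_0=i)\;\mathcal N(\mu,3^Lt).
$$

By the argument for (2), with $P^*$-probability at least $1/2$ the first $L-n_0$ steps contain at least $\nu(L-n_0)$ disjoint frames. Fix such a prefix. Let $y$ be the normal vector of $\Sigma_{x^*}$, and consider the two continuations to $x^*$ given by Lemma 4.2.

Suppose that both complete paths are live, and choose an initial table that witnesses this for each. At the end of the prefix, the two tables differ by at most $2R_0\rho^{\nu(L-n_0)}$, which is at most $c_0\varepsilon/4$ for small $\varepsilon$. In each remaining step, the visited entry changes by $\varepsilon\xi$, up to an error of at most $2R_0\varepsilon$. The two final values of $y\cdot Q$ therefore differ by at least
$$
c_0\varepsilon-4n_0R_0\varepsilon-c_0\varepsilon/4\ \ge\ c_0\varepsilon/2\ >\ 2t.
$$
This is impossible, since both final tables lie in $\Sigma_{x^*}$. So at least one of the two continuations is not live, and it has conditional probability at least $p_0$. This proves (7).

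*Combining the blocks.* Fix $\beta>0$. Choose $\gamma>0$ so small that, for all large $k$, the integer $n=\lfloor\gamma k\rfloor$ satisfies
$$
(n+1)L\le k,\qquad 3^{Ln}e^{-\beta k}\le c_0\varepsilon/8.
$$
Consider the last $n$ blocks of the reference run before time $k$, and put $\kappa=\varepsilon^3$.

Condition on the history up to the start of the preceding block. By Lemma 4.1, a block then fails to be calm with probability at most $CLe^{-c/\varepsilon}$, which is at most $\kappa/4$ for small $\varepsilon$. Apply the Azuma–Hoeffding inequality to the even and odd blocks separately. The probability that more than $\kappa n$ blocks are not calm is exponentially small.

There are at most $(e/\kappa)^{\kappa n}$ patterns with at most $\kappa n$ blocks that are not calm. For each pattern, apply (7) in its calm blocks and (6) in the others, starting from the bound $\mathcal N\le1$ for a probability measure. For any slab $\Sigma$ of half-width $e^{-\beta k}$, we obtain
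$$
P\big(\hat Q_k^\circ\in\Sigma,\ \text{at most }\kappa n\text{ blocks are not calm}\big)\le\Big[(e/\kappa)^{\kappa}J^{L\kappa}(1-p_0/2)^{1-\kappa}\Big]^n .
$$

As $\varepsilon\to0$, both $L\kappa$ and $\kappa\log(e/\kappa)$ tend to zero, so the bracket tends to $1-p_0/2$. It is therefore less than one for $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ does not depend on $\beta$. Finally, the set $\{Q:\operatorname{gap}(Q)\le e^{-\beta k}\}$ is covered by $|\mathcal L|$ such slabs. This proves (G), and Theorem 2.1 completes the proof. $\square$
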